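# Optimal Estimation of Causal Influences in Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal identification asks whether exact observational probabilities fix the effects of interventions. Friend and Kissinger showed that they do for positive quantum models of a generalized front-door circuit, with projective measurements serving as observations. We remove the positivity assumption and determine how many observations are needed. For their circuit, $\Theta(D^3/\varepsilon^2)$ runs are necessary and sufficient to predict the outcomes of all interventions within $\varepsilon$, where $D$ is the product of the dimensions of the four loci. The upper bound uses only non-adaptive local projective measurements. The lower bound holds even for adaptive, entanglement-assisted interventions on each run. Observing is therefore as efficient as intervening, up to a constant factor, whereas classically no finite number of observations works for all positive models. We then obtain the optimal high-precision rate for predicting all identifiable quantities in an arbitrary circuit with holes.

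## 1 Introduction

An investigator who cannot manipulate a system may still hope to learn from observation what a manipulation would do. Two questions arise: whether the observational probabilities determine the answer, and how much data the answer costs. Classically, the first can have a positive answer while the cost is unbounded. If a treatment is almost never given spontaneously, observations say almost nothing about it, though a small experiment would reveal its effect.

Friend and Kissinger [1], building on Ried et al. [2] and on Jacobs, Kissinger, and Zanasi [3], studied the first question for quantum circuits with holes. They took observations to be local projective measurements and interventions to be arbitrary instruments. Their main result, Proposition 3 of [1], identifies an interventional channel in a four-locus generalization of the front-door scenario. The proof divides by outcome probabilities. It therefore assumes that the model is positive, and it gives no uniform control of statistical error.

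This article answers the second question. We first show that, in the circuit of [1], randomly chosen projective measurements predict the effects of all interventions at the best rate attainable by performing interventions. No positivity is needed, and the hidden systems may have any finite dimension.

We then treat arbitrary circuits. A circuit splits into $n$ *districts*, which are groups of loci linked by hidden common causes. Suppose each district has at most $k$ accessible input and output wires, of joint dimension at most $D$. Our main result, Proposition 11, says that
$$O_k\big(n^2D^2(D+\log n)/\varepsilon^2\big)$$
observations predict every identifiable probability within $\varepsilon$. In every circuit, $\Omega_k(D^3/\varepsilon^2)$ runs are necessary for small $\varepsilon$, even with arbitrary interventions on each run. The factor $n^2$ cannot be improved in general.

Earlier work on restricted probing has concentrated on exact probabilities. Barrett, Friend, and Kissinger [4] study identification in Markovian models. Milz, Pollock, and Modi [5] reconstruct a process on the linear span of the available operations. Liu et al. [6] and Hayashi [7] infer causal order from projective data. Optimal rates are known for a single channel whose input can be prepared freely: following [8, 9, 10], Bravo-Prieto, Gong, and Mele [11] proved that tomography without quantum memory costs $\Theta(d_{\rm in}^3d_{\rm out}^3/\varepsilon^2)$. Randomized measurements with resets have also been applied to multi-time processes [12]. In our setting no state can be prepared freely, and the available operations do not span the space of interventions.

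Several ingredients are borrowed. Districts are the c-components of Tian and Pearl [13]. Coordinates indexed by connected sets come from Drton and Richardson [14], and Proposition 9 is an analogue of Evans's full-dimension theorem [15]. Signed combinations of projective measurements were used to simulate other operations by Mitarai and Fujii [16]. Our concentration argument follows [11, 17], and our lower bound combines the information estimate of Gill and Massar [18] with the van Trees inequality [19].

We add three steps. Projective measurements of ranks one and two simulate a time-symmetrized measure-and-prepare operation at constant cost. A recursion without division then undoes the symmetrization as far as possible, with no loss in the dimension dependence. Finally, identifiable quantities do not amplify the remaining error.

## 2 Preliminaries

We work in the process theory $\mathbf{CPM}$ of finite-dimensional systems and completely positive maps. We write $\|\cdot\|$ for the operator norm and $\tau$ for the trace divided by the dimension.

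On $\mathbb C^d$, $d\ge2$, fix Hermitian operators $\sigma_0=I,\sigma_1,\dots,\sigma_{d^2-1}$ with $\tau(\sigma_a\sigma_b)=\delta_{ab}$. Put $E_{ab}(\rho)=\tau(\sigma_a\rho)\sigma_b$. Every linear map on operators has an expansion
$$\mathcal N=\sum_{a,b}c_{ab}E_{ab},\qquad c_{ab}=\tau(\sigma_b\,\mathcal N(\sigma_a)).\tag{1}$$
If $\mathcal N$ is a channel, then $c_{a0}=\delta_{a0}$. If $\mathcal N(\rho)=P\rho P$ is an outcome of a projective measurement, then $c_{ab}=c_{ba}$.

For a unit vector $\psi$, put $\alpha_0(\psi)=1$ and $\alpha_a(\psi)=(d+1)\langle\psi|\sigma_a|\psi\rangle$ for $a\ne0$. The first two moments of the uniform measure on the sphere give
$$\int\alpha_a(\psi)\,|\psi\rangle\langle\psi|\,d\psi=\sigma_a/d.\tag{2}$$

**Definition 1.** A *random observation* begins by drawing a Haar-random orthonormal basis. With probability $2/3$, it measures in that basis. Otherwise, it groups the basis vectors into pairs, with one left over if $d$ is odd, and performs the corresponding degenerate projective measurement.

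**Proposition 1.** *The result of a random observation can be processed classically into a record, either void or of the form $\omega=(j,\psi,\phi)$, and a weight $\gamma$. Here $j\in\{1,2,3\}$, $\psi$ and $\phi$ are unit vectors, $|\gamma|\le18$, and void records have weight zero. With $\mu$ the uniform probability measure on triples, the following hold.*

*(a) The instrument on non-void records is $\rho\mapsto\ell_jP_j\rho P_j\,\mu(d\omega)$. For each $j$, $\ell_j$ is a constant and $P_j=P_j(\psi,\phi)$ is, under $\mu$, a Haar-distributed projector of rank one or two.*

*(b) For all $a,b$,*
$$\int\gamma\,\alpha_a(\psi)\alpha_b(\phi)\,\ell_jP_j\rho P_j\,d\mu=\tfrac12(E_{ab}+E_{ba})(\rho).$$

*Proof.* Let $\Lambda=\frac12(|\phi\rangle\langle\psi|+|\psi\rangle\langle\phi|)$. Almost surely its non-zero eigenvalues are $\lambda_1>0>\lambda_2$, and $\lambda_1-\lambda_2\le1$. Let $P_1,P_2$ be their eigenprojectors and $P_3=P_1+P_2$. These are Haar-distributed by unitary invariance. We have
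$$\Lambda\rho\Lambda=\sum_{j=1}^3c_jP_j\rho P_j,\qquad (c_1,c_2,c_3)=\big(\lambda_1(\lambda_1-\lambda_2),\ \lambda_2(\lambda_2-\lambda_1),\ \lambda_1\lambda_2\big),$$
with $|c_j|\le1$.

Take $j=3$ if the paired measurement was chosen, and take $j$ uniform in $\{1,2\}$ otherwise. Declare the leftover outcome void. For any other outcome $P$, sample $(\psi,\phi)$ from its conditional law given $P_j=P$. This gives (a), with $\ell_1=\ell_2=d$ and $\ell_3=\lfloor d/2\rfloor$.

Set $\gamma=6dc_j/\ell_j$, so that $|\gamma|\le18$. The integral in (b) becomes $2d\iint\alpha_a(\psi)\alpha_b(\phi)\Lambda\rho\Lambda\,d\psi\,d\phi$. Averaging over the phase of $\phi$ replaces $\Lambda\rho\Lambda$ by
$$\tfrac14\big(\langle\psi|\rho|\psi\rangle\,|\phi\rangle\langle\phi|+\langle\phi|\rho|\phi\rangle\,|\psi\rangle\langle\psi|\big).$$
Now apply (2). $\square$

We use four standard facts.

* **Nets** [20]. The unit sphere of $\mathbb C^D$ has a subset of at most $9^{2D}$ vectors $u$ such that $\|H\|\le2\max_u|\langle u|H|u\rangle|$ for every Hermitian $H$.
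* **Bernstein's inequality** [20]. If $|Y|\le b$ and $\mathbb EY^2\le v$, the mean of $N$ independent copies is within $\sqrt{2vx/N}+2bx/N$ of $\mathbb EY$ with probability at least $1-2e^{-x}$.
* **Hypercontractivity** [21]. A real polynomial $F$ of degree at most $r$ in Gaussian variables satisfies $\|F\|_{L^4}\le3^{r/2}\|F\|_{L^2}$.
* **The van Trees inequality** [19]. Let $h\in\mathbb R^M$ have prior density $\pi$, with $\sqrt\pi$ Lipschitz and compactly supported. Suppose that, on this support, the likelihood is smooth with bounded logarithmic gradient and the Fisher information has trace at most $\mathcal I$. Then every bounded estimator satisfies
$$\mathbb E|\hat h-h|^2\ge\frac{M^2}{\mathcal I+4\int|\nabla\sqrt\pi|^2}.$$

The next estimate makes our variance bounds independent of both the model and the dimensions.

**Proposition 2.** *Let $P_1,\dots,P_l$ be independent Haar projectors of rank one or two. Let $F$ be a real polynomial of degree at most two in each. Then $\|F\|_{L^4}\le3^{4l}\|F\|_{L^2}$ and $\|F\|_{L^2}\le3^{8l}\|F\|_{L^1}$.*

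*Proof.* Write $P_i=Z_i(Z_i^\dagger Z_i)^{-1}Z_i^\dagger$, where $Z_i$ is a standard complex Gaussian matrix with one or two columns. By unitary invariance, $m=\prod_i\det(Z_i^\dagger Z_i)^2$ is independent of $(P_1,\dots,P_l)$. The product $mF$ is a Gaussian polynomial of degree at most $8l$. Hence
$$\|m\|_{L^4}\|F\|_{L^4}\le3^{4l}\|m\|_{L^2}\|F\|_{L^2},$$
which gives the first claim. The second follows from $\|F\|_{L^2}\le\|F\|_{L^1}^{1/3}\|F\|_{L^4}^{2/3}$. $\square$

## 3 Interventional causal models

A *circuit with holes* [1] is an acyclic string diagram in which some wires are cut. The cuts are the *loci*, and the uncut wires are *hidden*. A locus $v$ has a fixed dimension $d_v\ge2$ and two *ends*: the arriving wire $v^-$, which is an output of some box, and the leaving wire $v^+$, which is an input of some box. Discarding counts as a box. As in the scenarios of [1], different boxes and wires are interpreted independently.

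A *model* assigns finite-dimensional systems to the hidden wires and channels to the boxes. It defines a channel $\Phi$ from all leaving wires to all arriving wires. It is *positive* if $\Phi$ sends every state to a full-rank state. We represent it by its Choi operator $W\ge0$, scaled so that $\tau(W)=1$.

An *experiment* is any quantum circuit attached to the loci of one run, without creating a directed cycle, and ending in a measurement. It may use entangled ancillas and carry quantum memory between loci. The probability of each outcome is $q(W)$ for a positive linear functional $q$ [22], which we call an *event*. An *observation* is an experiment that performs a projective measurement, possibly degenerate or trivial, at each locus.

**Definition 2.** An event is *identifiable* if it has the same probability in any two positive models that agree on all observations. A list of predictions $\hat q$ is *$\varepsilon$-accurate* if $|\hat q-q(W)|\le\varepsilon$ for all identifiable events simultaneously.

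An *$N$-run protocol* performs $N$ experiments on independent runs and then makes predictions. Each experiment may depend on earlier outcomes, but only classical information is kept between runs.

The *interventional channel* from $X$ to $Y$ [1] is probed by the experiments that act at $X$, collect $Y^-$, and leave the other loci untouched. Predicting their events within $\varepsilon$ is what we mean by estimating that channel within $\varepsilon$.

To state our rates, we need a graph on the loci. Let $\operatorname{Past}(v)$ consist of the box producing $v^-$ and all boxes with a directed path of hidden wires to it. Write $u\to v$, and call $v$ a *child* of $u$, if the box receiving $u^+$ lies in $\operatorname{Past}(v)$. Write $u\leftrightarrow v$ if $u\ne v$ and their pasts meet. The relation $\to$ is acyclic, and any two children of one locus are joined by $\leftrightarrow$. For a set $S$ of loci, $\operatorname{pa}(S)$ is the set of loci with a child in $S$. The *components* of $S$ are those of the graph induced on it by $\leftrightarrow$.

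**Definition 3.** A *district* $K$ is a component of the set of all loci. Its ends are $v^-$ for $v\in K$ and $v^+$ for $v\in\operatorname{pa}(K)$, and $D_K$ is the product of their dimensions. We write $n$ for the number of districts, $k$ for the largest number of ends of a district, and $D=\max_KD_K$.

Different districts have disjoint sets of ends. Below, $C_k$ and $c_k$ denote positive constants that depend only on $k$ and may change from line to line.

**Example 1.** The circuit in Proposition 3 of [1] has loci $A,X,B,C$, a hidden wire $E$, and boxes
$$f_1:\mathbb C\to A^-\otimes X^-\otimes E,\qquad g:A^+\otimes X^+\to B^-,\qquad f_2:B^+\otimes E\to C^-.$$
The wire $C^+$ is discarded. The districts are $\{A,X,C\}$ and $\{B\}$, so $n=2$, $k=4$, and $D=d_Ad_Xd_Bd_C$. Omitting $A$ gives the *front-door circuit*, with $D=d_Xd_Bd_C$.

**Example 2.** Classical observation admits no uniform rate, even for a binary front-door circuit. Let $X=1$ with probability $t$, and let $B$ be uniform when $X=0$. When $X=1$, let $B=1$ with probability $1/4$ in one model and $3/4$ in another. Let $C$ be $B$ flipped with probability $1/4$. Both models are positive, and setting $X=1$ gives $C=1$ with probabilities $3/8$ and $5/8$. Yet $N$ observations have total variation distance at most $Nt/2$, and $t>0$ is arbitrary.

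We now introduce coordinates. A *word* $p=(a_v,b_v)_v$ assigns a basis index to every end. Put
$$w(p)=\operatorname{tr}\Big[\Big(\bigotimes_v\sigma_{a_v}\Big)\Phi\Big(\bigotimes_v\sigma_{b_v}/d_v\Big)\Big],\qquad\sigma_p=\bigotimes_v\sigma_{a_v}\otimes\sigma_{b_v}^{\mathsf T}.$$
Then $W=\sum_pw(p)\sigma_p$, and $w(p)$ is the number obtained by plugging $E_{a_vb_v}$ into each locus $v$.

The *shape* of $p$ is the pair $S(p)=\{v:a_v\ne0\}$, $T(p)=\{v:b_v\ne0\}$. The ends of a word, or of its shape, are those with non-zero index. A word is *valid* if $T(p)\subseteq\operatorname{pa}(S(p))$. A valid word is the disjoint union of its *components*: for each component $S_i$ of $S(p)$, keep the arriving indices on $S_i$ and the leaving indices on $T(p)\cap\operatorname{pa}(S_i)$. A valid word with exactly one component is *connected*. The ends of a connected word belong to a single district.

**Proposition 3.** *In any model, $w$ vanishes on invalid words. On a valid word it is the product of its values on the components.*

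*Proof.* Arriving wires with index $0$ are discarded. Using trace preservation, remove all boxes outside $\bigcup_{v\in S(p)}\operatorname{Past}(v)$, latest first, discarding their inputs. If $t\in T(p)$ has no child in $S(p)$, this discards the traceless operator $\sigma_{b_t}$ and gives zero. Otherwise, the pasts of different components are disjoint and closed under hidden predecessors. No hidden wire joins them, so the diagram factorizes as claimed. $\square$

A *formal model* is any real function on words with these two properties, the all-zero word having value $1$. Its values on connected words are free parameters. Its operator factorizes as
$$W=\bigotimes_KW_K,\qquad W_K=\sum_{p\text{ valid},\ S(p)\subseteq K}w(p)\sigma_p,$$
where $W_K$ acts on the ends of $K$ and identity factors are suppressed. District factors of different formal models can be combined freely to give another formal model.

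For an actual model, an event $q$, a set $J$ of districts, and Hermitian operators $\Delta_K$ on their ends, we have
$$\Big|q\Big(\bigotimes_{K\in J}\Delta_K\otimes\bigotimes_{K\notin J}W_K\Big)\Big|\le\prod_{K\in J}\|\Delta_K\|.\tag{3}$$
Indeed, $Y\mapsto q(Y\otimes\bigotimes_{K\notin J}W_K)$ is a positive functional. Its value at $I$ is at most one, being a probability in the model obtained by completely depolarizing the arriving wires of the districts in $J$.

For a set $R$ of loci, let $p^R$ be $p$ with $a_v$ and $b_v$ swapped at each $v\in R$. With $U=S(p)\cup T(p)$, define
$$\bar w(p)=2^{-|U|}\sum_{R\subseteq U}w(p^R).$$
By the symmetry noted after (1), all observational probabilities are functions of $\bar w$. We next select a canonical formal model with a given $\bar w$.

In a valid word $p$, call $t\in T(p)\setminus S(p)$ *movable* if it has a $\leftrightarrow$ edge to the component of $S(p)$ that contains its children in $S(p)$. A valid word with no movable locus is *closed*. Swapping at a movable locus preserves validity and enlarges $S(p)$. Enlarging $S(p)$ keeps any other movable locus movable. Repeated swapping therefore ends in a closed word $p^*$ that does not depend on the order. The set of loci swapped depends only on the shape of $p$.

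**Definition 4.** The *reduction* $w^\natural$ of a formal model is defined in two steps. First put $w'(r)=\sum_{p:\,p^*=r}w(p)$. Then let $w^\natural(r)$ be the average of $w'(r^R)$ over $R\subseteq L(r)$, where $L(r)$ is the set of loci with both ends in one component of $r$. On invalid words, $w^\natural$ is zero.

**Proposition 4.** *(a) The function $w^\natural$ is a formal model supported on closed words. It satisfies $\overline{w^\natural}=\bar w$ and $(w^\natural)^\natural=w^\natural$. The factor $W_K^\natural$ depends only on $W_K$.*

*(b) If $r$ is closed and connected, with shape $(S,T)$ and $U=S\cup T$, then*
$$2^{|S\cap T|}w^\natural(r)=2^{|U|}\bar w(r)-\sum_{\substack{R\subseteq U:\ r^R\text{ valid}\\\text{and not connected}}}\ \prod_{c\text{ a component of }r^R}w^\natural(c).\tag{4}$$
*Each $c$ has fewer ends than $r$, so $\bar w$ determines $w^\natural$.*

*Proof.* (a) Let $r$ be valid with components $r_i$, and put $S_i=S(r_i)$. A locus outside $S_i$ with a $\leftrightarrow$ edge to $S_i$ is outside $S(r)$. Hence $r$ is closed exactly when every $r_i$ is. If $r$ is not closed, both $w'(r)$ and $\prod_iw'(r_i)$ vanish.

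Suppose $r$ is closed. A swapped locus joins the component containing its children, and components only grow afterwards. So any $p$ with $p^*=r$ has the form $r^R$, where
$$R=\bigsqcup_iR_i,\qquad R_i\subseteq(S_i\cap\operatorname{pa}(S_i))\setminus T(r).$$
Likewise, any $p_i$ with $p_i^*=r_i$ is $r_i^{R_i}$ for such an $R_i$.

For these sets, $r^R$ is the disjoint union of the words $r_i^{R_i}$. No $\leftrightarrow$ edge joins different $S_i$, and a locus in $T(r_i^{R_i})$ has no child in $S_j$ for $j\ne i$. Validity, components, and movability are therefore determined separately in each $r_i^{R_i}$. It follows that $(r^R)^*=r$ exactly when $(r_i^{R_i})^*=r_i$ for all $i$, and then $w(r^R)=\prod_iw(r_i^{R_i})$. Summing gives $w'(r)=\prod_iw'(r_i)$.

The averaging step acts separately on each component, so $w^\natural$ is a formal model. Both steps preserve the sum over each orbit of the swaps, so they preserve $\bar w$. Both steps fix $w^\natural$. Finally, $p^*=r$ implies $S(p)\subseteq S(r)$, which gives the claim about districts.

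(b) By (a), $2^{|U|}\bar w(r)=\sum_{R\subseteq U}w^\natural(r^R)$. It suffices to show that $r^R$ is closed and connected only when $R\subseteq S\cap T$, since those terms equal $w^\natural(r)$.

Choose $y\in U$ with no child in $U$. If $r^R$ is closed and connected, then $S(r^R)$ is connected and has no $\leftrightarrow$ edge to the rest of $U$. By validity it contains $y$. It is thus the component of $U$ containing $y$, and so is $S$. Hence $S(r^R)=S$, which forces $R\subseteq S\cap T$. $\square$

## 4 Estimating a single district

Perform an independent random observation at every locus, in each of $N$ runs. For a word $p$, put $U=S(p)\cup T(p)$ and $U'=U\cup\operatorname{pa}(U)$. From one run, compute
$$z(p)=\prod_{v\in U'}\gamma_v\,\alpha_{a_v}(\psi_v)\,\alpha_{b_v}(\phi_v),$$
taken to be zero if a record in $U'$ is void. We claim that
$$\mathbb E\,z(p)=\bar w(p).\tag{5}$$

By Proposition 1, the expectation is obtained by plugging in $\frac12(E_{a_vb_v}+E_{b_va_v})$ on $U$, $E_{00}$ on $U'\setminus U$, and channels elsewhere. Expand those channels by (1). Suppose a term uses indices other than $(0,0)$ on a non-empty set $Q$ of loci outside $U'$. Every locus of $Q$ then has non-zero leaving index. Some locus of $Q$ has no child in $Q$, and it has none in $U$ either. The word is invalid, so the term vanishes. The remaining terms give (5).

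Define the *estimator* $\hat w$ as the following formal model. It is zero on connected words that are not closed. On closed connected words it obeys (4), with $\bar w(r)$ replaced by the sample mean of $z(r)$. Its operator $\hat W$ need not be positive.

**Proposition 5.** *Let $0<\delta<1$, and suppose $\eta:=\sqrt{(D+\log(n/\delta))/N}\le1/D$. For every model, with probability at least $1-\delta$,*
$$\|\hat W_K-W_K^\natural\|\le C_kD\eta\quad\text{for all districts }K.$$

*Proof.* For a shape $s$, let $D(s)$ be the joint dimension of its ends. For a function $x$ on words, let $x[s]$ be its restriction to words of shape $s$. Define
$$\nu(x[s])=\frac1{D(s)}\max_\Gamma\Big\|\Big(\sum_{p\text{ of shape }s}x(p)\sigma_p\Big)^{\Gamma}\Big\|.$$
Here the operator acts on the ends of $s$, and $\Gamma$ ranges over partial transpositions of sets of ends. This norm is multiplicative under tensor products on disjoint ends. It is also invariant under swaps, which only relabel and transpose tensor factors.

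*Size of the coefficients.* The normalized partial trace of $W$ onto the ends of $s$ is a positive operator $Y$ with $\tau(Y)=1$. Thus the squares of the entries of $w[s]$ sum to at most $\tau(Y^2)\le D(s)$. Bounding the operator norm by the Hilbert–Schmidt norm gives $\nu(w[s])\le1$. By Definition 4,
$$\nu(w^\natural[s])\le2^k\quad\text{for every connected shape }s.\tag{6}$$

*Sampling error.* Fix a closed connected shape $s$. Then $D(s)\le D$ and $|U'|\le k+k^2$. For an end $e$ of $s$, let $\chi_e$ be $\psi_v$ if $e=v^-$ and $\phi_v$ if $e=v^+$. Up to partial transposition, the operator of $z[s]$ divided by $D(s)$ is
$$\Big(\prod_{v\in U'}\gamma_v\Big)Z,\qquad Z=\bigotimes_e(d_e+1)\big(|\chi_e\rangle\langle\chi_e|-I/d_e\big).$$
Fix $\Gamma$ and a unit vector $u$, and put $f=\langle u|Z^\Gamma|u\rangle$. Then $|f|\le D$.

For one uniform vector $\chi$ and a Hermitian $O$, equation (2) gives
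$$\mathbb E\big[\operatorname{tr}\big(O\,(d+1)(|\chi\rangle\langle\chi|-I/d)\big)\big]^2\le\tfrac{d+1}d\operatorname{tr}O^2.$$
Second-moment operators of independent factors multiply, and $|u\rangle\langle u|^\Gamma$ has Hilbert–Schmidt norm one. Hence $\|f\|_{L^2}^2\le(3/2)^k$ under the uniform measure.

The actual records are not uniform. Condition on $(j_v)_{v\in U'}$. By Proposition 1(a), the non-void records on $U'$ have a density $F\ge0$ with respect to the uniform measure. This density has integral at most one and is a polynomial of degree two in each projector. Cauchy–Schwarz and Proposition 2 give
$$\mathbb E\Big(f\prod_{v\in U'}\gamma_v\Big)^2\le18^{2|U'|}\,\|F\|_{L^2}\,\|f\|_{L^4}^2\le C_k.$$
The same bound holds without the conditioning.

Apply Bernstein's inequality with $x=C_k(D+\log(n/\delta))$. Take a union bound over at most $n2^k$ shapes, $2^k$ transpositions, and $9^{2D}$ net vectors. With probability at least $1-\delta$, every such $s$ satisfies
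$$\nu\big(\text{sample mean of }z[s]-\bar w[s]\big)\le C_k(\eta+D\eta^2)\le C_k\eta.\tag{7}$$

*Propagation.* Assume (7). We show that $\nu(\hat w[s]-w^\natural[s])\le C_k\eta$ for connected $s$, by induction on the number of ends. Both arrays vanish unless $s$ is closed. For closed $s$, the sum in (4) has at most $2^k$ terms, each a swapped tensor product of at most $k$ arrays with fewer ends. By (6), the induction hypothesis, and $\eta\le1$, each of these arrays and its estimate have norm at most $C_k$, and they differ by at most $C_k\eta$. Replacing factors one at a time and adding (7) proves the step. The induction has at most $k$ levels.

The same product estimate covers every valid shape with $S\subseteq K$. There are at most $2^k$ of them, each with $D(s)\le D$. Summing their operators finishes the proof. $\square$

For a matching obstruction, let $\mathcal H_K$ be the real space of operators $\sum_ph(p)\sigma_p$, where $p$ has shape $(K,\operatorname{pa}(K))$ and $h$ is invariant under swaps at loci in $K\cap\operatorname{pa}(K)$.

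**Proposition 6.** *Let $0<\kappa_0\le1/2$. Suppose there is a fixed $W'$ such that $(I+H)\otimes W'$ is a model for every $H\in\mathcal H_K$ with $\|H\|\le\kappa_0$. Suppose that, on each of these models, an $N$-run protocol has probability at least $2/3$ of predicting $\tau(GH)$ within $\varepsilon$ simultaneously for all $G\in\mathcal H_K$ with $\|G\|\le1$. If $\varepsilon\le c_k\kappa_0$, then $N\ge c_kD_K^3/\varepsilon^2$.*

*Proof.* Give $\mathcal H_K$ the Euclidean norm $|H|^2=\tau(H^2)$ and an orthonormal basis $H_1,\dots,H_M$. A locus with one end in the district contributes a factor $d^2-1$ to $M$. One with both ends contributes $d^2(d^2-1)/2$. So $M\ge2^{-k}D_K^2$.

*Information per run.* The outcome probabilities of any experiment have the form $\tau(Q_o(I+H))$, with $Q_o\ge0$ and $\sum_o\tau(Q_o)=1$. The trace of the Fisher information is
$$\sum_o\frac{\sum_i\tau(Q_oH_i)^2}{\tau(Q_o(I+H))}\le\sum_o\frac{\tau(Q_o^2)}{\tau(Q_o)/2}\le2D_K.$$
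For continuous outcomes, the sums become integrals. By the chain rule, $N'$ adaptive runs give trace at most $2N'D_K$.

*The prior.* Let $\varphi$ be the centered Gaussian density on $\mathcal H_K$ with variance $\beta^2/M$ in each coordinate. For a unit vector $u$, Bessel's inequality shows that $\langle u|H|u\rangle$ has variance at most $\beta^2D_K/M\le2^k\beta^2/D_K$. A net and the Gaussian tail bound give $b=b(k)\ge1$ such that $\|H\|\le\kappa/2$ with probability at least $1/2$, where $\kappa=b\beta$.

Let $\chi(H)$ be $2-2\|H\|/\kappa$ truncated to $[0,1]$, and take $\pi\propto\chi^2\varphi$. This prior is supported on $\|H\|\le\kappa$, and its normalizing constant is at least $1/2$. Since $\|H\|\le\sqrt{D_K}\,|H|$, we have $|\nabla\chi|\le2\sqrt{D_K}/\kappa$. Hence
$$4\int|\nabla\sqrt\pi|^2\le\frac{64D_K}{\kappa^2}+\frac{4M^2}{\beta^2}\le\frac{C_kM^2}{\beta^2}.$$
Suppose $\kappa\le\kappa_0$. By the van Trees inequality, there is $a=a(k)>0$ such that any bounded estimator using $N'\le M^2/(D_K\beta^2)$ runs satisfies
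$$\mathbb E|\hat H-H|^2\ge a\beta^2.\tag{8}$$

*From predictions to an estimator.* Repeat the given protocol $C_k$ times and take medians, reducing its failure probability to $a/(16b^2)$. Among the operators in $\mathcal H_K$ of operator norm at most $\kappa$ that fit all predictions within $\varepsilon$, let $\hat H$ be the one of least Euclidean norm. Take $\hat H=0$ if there is none.

On success, the choice $G=(\hat H-H)/(2\kappa)$ gives $|\hat H-H|^2\le4\varepsilon\kappa$. In all cases $|\hat H-H|^2\le4\kappa^2$. Choose $\beta=16b\varepsilon/a$, so that $\kappa\le\kappa_0$ when $\varepsilon\le c_k\kappa_0$. The mean squared error is then at most $a\beta^2/2$. By (8), $C_kN>M^2/(D_K\beta^2)$, which proves the claim. $\square$

Call $y\in K$ a *hub* if $v\leftrightarrow y$ for all other $v\in K$, and $t\to y$ for all $t\in\operatorname{pa}(K)$. In Example 1, $C$ is a hub.

**Proposition 7.** *If $K$ has a hub, then $(I+H)\otimes I$ is a positive model for every $H\in\mathcal H_K$ with $\|H\|\le1/2$.*

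*Proof.* For each $v\in K\setminus\{y\}$, create a maximally entangled pair in a box of $\operatorname{Past}(v)\cap\operatorname{Past}(y)$. Along hidden wires, send one half to $v^-$ and the other to the box producing $y^-$. Send each $t^+$ with $t\in\operatorname{pa}(K)$ to that box too.

The operator $I+H$ is positive, and $H$ has zero partial trace over $y^-$. So $I+H$ is the scaled Choi operator of a channel from the collected systems to $y^-$. Apply that channel, and supply maximally mixed states to all loci outside $K$. The resulting operator is $(I+H)\otimes I$, which is positive definite. $\square$

## 5 Front-door scenarios

We can now strengthen both identification results of [1].

**Proposition 8.** *In either circuit of Example 1, every event is identifiable. There is an absolute constant $\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and success probability $2/3$, with absolute implied constants.*

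*(a) For every model, positive or not, $O(D^3/\varepsilon^2)$ runs of random observations give $\varepsilon$-accurate predictions.*

*(b) Every protocol giving $\varepsilon$-accurate predictions on all positive models needs $\Omega(D^3/\varepsilon^2)$ runs.*

*(c) In the front-door circuit with $d_B\le d_X$, the bound in (b) holds even for estimating only the interventional channel from $X$ to $C$.*

*Proof.* No locus has a child in its own district. Thus no locus is ever movable, $L(r)$ is always empty, and $w^\natural=w$. By (4) and (5), observations determine $W$.

(a) Predict $q(\hat W)$. Write $\hat W_K=W_K+\Delta_K$ for the two districts. By (3), the error is at most $\|\Delta_1\|+\|\Delta_2\|+\|\Delta_1\|\|\Delta_2\|$. Apply Proposition 5.

(b) Let $K$ be the district of $C$, and use the models of Proposition 7. Feeding halves of maximally entangled pairs into the leaving wires and storing the arriving wires prepares the Choi state. On that state, the effect $(I+G)/2$ has probability $(1+\tau(GH))/2$. Apply Proposition 6 with accuracy $2\varepsilon$.

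(c) The construction of the factor $I+H$ uses only $f_1$ and $f_2$, so we may choose $g$ freely. Identify $B$ with a subspace of $X$. Let $g$ be the equal mixture of the completely depolarizing channel and a channel acting as the identity on that subspace. These models are again positive.

Store $X^-$, feed half of a maximally entangled pair of rank $d_B$ into the chosen subspace of $X^+$, leave $B$ untouched, and collect $C^-$. The resulting state is $(I+H/2)/D$. The effect $(I+G)/2$ has probability $\frac12+\frac14\tau(GH)$, and this is an event of the interventional channel. Apply Proposition 6 with accuracy $4\varepsilon$. $\square$

For instance, if the three front-door loci have dimension $d$, the interventional channel costs $\Theta(d^9/\varepsilon^2)$ runs whether one observes or intervenes.

## 6 The general case of an arbitrary circuit

In general $W^\natural$ differs from $W$ and need not be positive, so (3) does not apply to it directly. We will show that identifiable events cannot distinguish the two. This requires a sufficiently large supply of actual models.

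**Proposition 9.** *Every formal model whose values on connected words are sufficiently small is a positive model.*

*Proof.* Introduce a real parameter $x_p$ for each connected word $p$. We build a model in which each box forwards all its classical information along its hidden outputs.

The box receiving $t^+$ measures it with a finite informationally complete POVM. From the result it computes real numbers $\xi_{t,b}$, $b\ne0$, whose expectations on input $\rho$ are $\operatorname{tr}(\sigma_b\rho)$.

For each $p$, choose a spanning tree of $S(p)$ under $\leftrightarrow$. For each edge $uv$ of this tree, generate a fresh uniform sign in a box of $\operatorname{Past}(u)\cap\operatorname{Past}(v)$. Let $\zeta_{p,v}$ be the product of this tree's signs at $v$. Assign each $t\in T(p)$ to one of its children $c_p(t)\in S(p)$. Choose real numbers $\lambda_{p,v}$, $v\in S(p)$, of equal modulus and with product $x_p$.

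For $a\ne0$, the box producing $v^-$ has the information needed to compute
$$F_{v,a}=\sum_{p:\,a_v(p)=a}\lambda_{p,v}\,\zeta_{p,v}\prod_{t:\,c_p(t)=v}\xi_{t,b_t(p)}.$$
It prepares $(I+\sum_{a\ne0}F_{v,a}\sigma_a)/d_v$. For small $x$, this is always a state bounded below by $I/(2d_v)$, so we have a positive model.

For a connected word $r$, the number $w(r)$ is the expectation of $\prod_{v\in S(r)}F_{v,a_v(r)}$, extended linearly to the inputs $\sigma_{b_t(r)}/d_t$. Expanding the product assigns a word $p$ to each $v\in S(r)$. A non-empty proper subset of a tree has a boundary edge. The signs therefore cancel a term unless every word used is assigned to all of its set $S(p)$. Thus $w(r)$ is a polynomial in $x$ with no constant term.

Its linear terms come from words $p$ with the same arriving indices as $r$. For such a word, the input at $t$ contributes $\tau(\sigma_{b_t(p)}\sigma_{b_t(r)})$, so only $p=r$ survives. Hence $w(r)=x_r+O(|x|^2)$. The inverse function theorem completes the proof. $\square$

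**Proposition 10.** *An event $q$ is identifiable if and only if $q(W)=q(W^\natural)$ for every formal model.*

*Proof.* Observations determine $W^\natural$ by (4) and (5), so the condition is sufficient.

Conversely, let $q$ be identifiable. The parameters of $w^\natural$ are polynomials in those of $w$, with no constant term. For small parameters, both are therefore positive models by Proposition 9. They agree on all observations by Proposition 4(a), so $q(W)=q(W^\natural)$. This polynomial identity holds on an open set, and hence everywhere. $\square$

**Proposition 11 (main result).** *Consider any circuit with holes, with $n,k,D$ as in Definition 3.*

*(a) Let $0<\varepsilon,\delta<1$. Perform random observations at all loci in*
$$N\ge C_k\,\frac{n^2D^2\,(D+\log(n/\delta))}{\varepsilon^2}$$
*runs. For every model, positive or not, the predictions $\hat q=q(\hat W)$ are $\varepsilon$-accurate with probability at least $1-\delta$.*

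*(b) There is $\varepsilon_0>0$, depending on the circuit and its locus dimensions, with the following property. For $\varepsilon\le\varepsilon_0$, every protocol that is $\varepsilon$-accurate with probability at least $2/3$ on each positive model uses*
$$N\ge c_kD^3/\varepsilon^2$$
*runs, whatever interventions it performs. If a district of dimension $D$ has a hub, then $\varepsilon_0$ can be taken to depend only on $k$.*

*Proof.* (a) Put $\Delta_K=\hat W_K-W_K^\natural$. By Proposition 5, with probability at least $1-\delta$ we have $\|\Delta_K\|\le\varepsilon/(2n)$ for all $K$. For identifiable $q$, Proposition 10 gives
$$q(\hat W)-q(W)=q(\hat W)-q(W^\natural)=\sum_{J\ne\emptyset}q\Big(\bigotimes_{K\in J}\Delta_K\otimes\bigotimes_{K\notin J}W_K^\natural\Big).$$

In each term we may replace $W_K^\natural$ by $W_K$ for all $K\notin J$. To see this, expand each $\Delta_K$ as $\hat W_K-W_K^\natural$. The argument of $q$ becomes a signed sum of formal models. By Proposition 4(a), the replacement does not change the reduction of any of them. By Proposition 10, it does not change their values under $q$.

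Now (3) applies, and for all identifiable $q$ at once,
$$|q(\hat W)-q(W)|\le\prod_K(1+\|\Delta_K\|)-1\le e^{\varepsilon/2}-1\le\varepsilon.$$

(b) Choose $K$ with $D_K=D$. For $H\in\mathcal H_K$, the operator $(I+H)\otimes I$ is a formal model. By Proposition 9, it is a positive model whenever $\|H\|\le\kappa_0$, for some $\kappa_0\in(0,1/2]$. If $K$ has a hub, Proposition 7 allows $\kappa_0=1/2$.

For $G\in\mathcal H_K$ with $\|G\|\le1$, measuring $(I+G)/2$ on the Choi state defines the event
$$q_G(W)=\tfrac12\big(1+\tau(GW_K)\big).$$
We check that it is identifiable. Suppose $p^*$ has shape $(K,\operatorname{pa}(K))$. A locus swapped on the way from $p$ to $p^*$ would have a child in $K$ and would lie outside $T(p^*)=\operatorname{pa}(K)$, which is impossible. So $p=p^*$. On this shape, reduction therefore only averages over swaps at $K\cap\operatorname{pa}(K)$. These swaps fix the coefficients of $G$, so $q_G(W)=q_G(W^\natural)$.

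Thus $\varepsilon$-accurate predictions determine every $\tau(GH)$ within $2\varepsilon$. Proposition 6 gives the claim with $\varepsilon_0=c_k\kappa_0$. $\square$

**Example 3.** The factor $n^2$ is necessary in general. Take $l$ disjoint circuits, each consisting of a state, a qubit locus, a box, a second qubit locus, and discarding. Here $n=2l$, $k=2$, and $D=4$. All events are identifiable, as in Proposition 8. For $\varepsilon\le1/32$, put $t=8\pi\varepsilon/l$. Let the $i$th box be the unitary $e^{\mathrm is_it\sigma_Z}$, with unknown signs $s_i=\pm1$.

If two sign vectors differ in $h$ places, feed in an equal superposition of the two extreme eigenvectors of their relative unitary. The outputs have trace distance $\sin(2ht)\ge32h\varepsilon/l$. So $\varepsilon$-accurate predictions recover all but $l/16$ signs. With success probability $2/3$, the expected number of wrong signs is at most $3l/8$.

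If two sign vectors differ in one place, the purified final states of any experiment have overlap at least $\cos2t$. The distributions of $N$ adaptive runs then have Hellinger affinity at least $\cos^N2t$, and total variation distance at most $2t\sqrt N$. For uniformly random signs, each sign is therefore guessed wrongly with probability at least $\frac12(1-2t\sqrt N)$. Comparing the two bounds gives $N\ge l^2/(64\pi\varepsilon)^2$.

## 7 Conclusion

Restricting an experimenter to projective measurements limits which quantities can be learned. For a fixed circuit and sufficiently high precision, it changes the worst-case cost of learning all those quantities by only a constant factor, independent of every dimension. The cost is governed by the largest district, and the positivity assumption of [1] is unnecessary. Example 2 shows that classical passive observation has no such property.

Our lower bounds concern predicting all identifiable events, except in Proposition 8(c). A single interventional channel may be cheaper in other regimes, and we have not determined its rate in general. We have not optimized the dependence on $k$, or settled the low-precision regime for districts without a hub. Quantum memory between runs, which is known to help in channel tomography [11], lies outside our comparison. It also remains open whether the same rates hold under the assumptions of complete common causes considered in [4].
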